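# A short proof of the evaluation complexity bound for regularization methods with Hölder continuous gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the bound of Cartis, Gould and Toint on the number of evaluations needed by adaptive regularization methods to reach a small gradient or a target objective value. The assumptions are theirs: a gradient that is Hölder continuous with exponent $\beta\in(0,1]$ and bounded on the relevant level set, a finite lower bound or target for the objective, Cauchy decrease, and bounded model Hessians that are positive semi-definite when the regularization power $r$ is at most two. Every $r>1$ is covered, and the constants are no larger than those produced by the original proof. The argument has a single lemma, whose main step compares the trial step with a steepest-descent step of the same length. An example shows that the bound for $r\le1+\beta$ is essentially sharp if the regularization parameter is kept constant, as the algorithm allows.

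**Keywords:** nonlinear optimization; regularization methods; complexity analysis

## 1. Introduction

Worst-case bounds under Hölder smoothness are now known for many optimization methods (see Nesterov [9] for convex problems, Yashtini [11] for gradient descent, Grapiglia and Nesterov [5] for regularized Newton methods, and Sirotenko [10] for trust regions). This paper revisits the result of Cartis, Gould and Toint [2] on regularization methods that use only function values and gradients.

The problem is

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ may be nonconvex and its gradient $g$ satisfies

$$\|g(x)-g(y)\|\le L_\beta\|x-y\|^\beta\quad\text{for all }x,y\in\mathbb R^n, \tag{2}$$

with $L_\beta\ge0$ and $\beta\in(0,1]$. (An exponent above one forces $g$ to be constant and is set aside, as in [2].) Given $\epsilon>0$ and $f_{\rm target}\ge-\infty$, one seeks a point $x_\epsilon$ with

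$$\|g(x_\epsilon)\|\le\epsilon\quad\text{or}\quad f(x_\epsilon)\le f_{\rm target}. \tag{3}$$

The methods of [2] add the $r$th power of the step length to a quadratic model, and ask only that the step do as well as the Cauchy point. Under the boundedness assumptions recalled in Section 3, Theorem 3.10 of [2] shows that they achieve (3) in $O(\epsilon^{-r/(r-1)})$ evaluations if $1<r\le1+\beta$, and in $O(\epsilon^{-(1+\beta)/\beta})$ evaluations otherwise. Its proof passes through seven lemmas [2, Lemmas 3.3–3.9].

The later analyses known to us concern other algorithms. The closest is that of Cartis, Gould and Toint [3], which allows Taylor models of any order but requires an approximately stationary step, a gradient at every trial point and an additional acceptance test. Martínez [7] uses a different descent criterion. Gratton, Jerad and Toint [6] require an approximately stationary step and match $r$ to a known $\beta$. Marumo and Takeda [8] fix the regularization parameters in advance and assume Lipschitz continuous derivatives.

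We prove the theorem of [2] for the unmodified algorithm, using one lemma and no outside result. The key is to compare the trial step with the steepest-descent step *of the same length*. The two carry the same regularization term, which therefore cancels. It follows at once that a step on which the model predicts badly must be long, whatever the regularization parameter.

The surrounding ideas are known. That only long steps can fail is the classical trust-region mechanism [4, Chapter 6]. Turning a lower bound on the step into an upper bound on the regularization parameter is done in [3, Lemmas 3.4 and 3.5], following [5], although there the lower bound comes from approximate stationarity. The overall plan is that of [2], and the count of unsuccessful iterations comes from [1, Theorem 2.1].

Section 2 recalls the algorithm. Section 3 contains the proof and a comparison of constants, Section 4 an example for the case $r\le1+\beta$, and Section 5 some comments.

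*Notations:* $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $|\mathcal S|$ is the cardinality of a set $\mathcal S$.

## 2. The algorithm

Fix $r>1$ and write $g_k=g(x_k)$. The model at iteration $k$ is

$$m_k(x_k+s)=f(x_k)+g_k^Ts+\frac12s^TB_ks+\frac{\sigma_k}{r}\|s\|^r, \tag{4}$$

where $\sigma_k>0$, the matrix $B_k$ is symmetric, and

$$B_k\succeq0\quad\text{if }r\le2. \tag{5}$$

The step $s_k$ must satisfy the Cauchy condition

$$m_k(x_k+s_k)\le m_k(x_k-\alpha g_k)\quad\text{for all }\alpha\ge0. \tag{6}$$

We denote the model decrease by $\delta_k\stackrel{\rm def}{=}f(x_k)-m_k(x_k+s_k)$. The method of [2] is as follows.

**ALGORITHM 2.1** (Adaptive regularization)

**Step 0: Initialization.** Choose $x_0$, $f_{\rm target}\le f(x_0)$, $\sigma_0>0$, $\epsilon>0$, $0<\eta_1\le\eta_2<1$ and $0<\gamma_1<1<\gamma_2<\gamma_3$. Let $k=0$.

**Step 1: Termination.** Stop and return $x_\epsilon=x_k$ if this point satisfies (3).

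**Step 2: Trial step.** Find $s_k$ satisfying (6).

**Step 3: Acceptance.** Let $\rho_k=[f(x_k)-f(x_k+s_k)]/\delta_k$. The next iterate is $x_{k+1}=x_k+s_k$ when $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.

**Step 4: Update.** Choose

$$\sigma_{k+1}\in\begin{cases}[\gamma_1\sigma_k,\sigma_k]&\text{if }\rho_k\ge\eta_2,\\ [\sigma_k,\gamma_2\sigma_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\gamma_2\sigma_k,\gamma_3\sigma_k]&\text{if }\rho_k<\eta_1,\end{cases} \tag{7}$$

and return to Step 1 with $k+1$ in place of $k$.

An *iteration* is one pass through Steps 2–4. Iteration $j$ is *successful* if $\rho_j\ge\eta_1$, and $\mathcal S_k$ is the set of successful iterations $j<k$. After the evaluations at $x_0$, each iteration costs one function value, and each successful one also costs a gradient.

## 3. Worst-case evaluation complexity analysis

The assumptions are those of [2].

**AS.1** $f\in C^1(\mathbb R^n)$.

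**AS.2** Condition (2) holds with $L_\beta\ge0$ and $\beta\in(0,1]$.

**AS.3** $f_*\stackrel{\rm def}{=}\max[f_{\rm low},f_{\rm target}]$ is finite, where $f_{\rm low}\ge-\infty$ is a lower bound on $f$.

**AS.4** For some $\kappa_{gl}\ge0$ and $\kappa_{gu}\ge1$, one has $\kappa_{gl}\le\|g(x)\|\le\kappa_{gu}$ whenever $f_*\le f(x)\le f(x_0)$.

**AS.5** $\|B_k\|\le\kappa_B$ for all $k$.

We set $\epsilon_*\stackrel{\rm def}{=}\max[\epsilon,\kappa_{gl}]$ and define the exponents

$$\lambda=\frac{r-1}{\beta},\qquad \nu=\min[\beta,r-1],\qquad \mu=\frac{r-1}{\nu}-1=\max[0,\lambda-1].$$

At any iteration $k$, taking $\alpha=t/\|g_k\|$ in (6) and using AS.5 gives

$$\delta_k+\frac{\sigma_k}{r}t^r\ \ge\ \|g_k\|\,t-\frac12\kappa_Bt^2\quad\text{for all }t\ge0. \tag{8}$$

For small $t$ this shows that $\delta_k>0$. Hence $s_k\ne0$ and the values $f(x_k)$ never increase. Since the algorithm did not stop at $x_k$, we have $f_*\le f(x_k)\le f(x_0)$ and, by AS.4,

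$$\epsilon_*\le\|g_k\|\le\kappa_{gu}. \tag{9}$$

Our only lemma bounds $\sigma_k$ at the iterations where it is allowed to grow.

**LEMMA 3.1** *Let AS.1–AS.5 hold and $\epsilon_*<1$. If $\rho_k<\eta_2$, then $\sigma_k\le r\kappa_0\epsilon_*^{-\mu}$, where*

$$\kappa_0\stackrel{\rm def}{=}\begin{cases}L_\beta^{\lambda}\,\kappa_{gu}^{1-\lambda}&\text{if }r\le1+\beta,\\[2pt] \max[\kappa_A,\kappa_A^{1/\beta}]^{\,r-1}&\text{if }r>1+\beta,\end{cases}\qquad \kappa_A\stackrel{\rm def}{=}\frac{L_\beta+\kappa_B}{1-\eta_2}. \tag{10}$$

*Proof* Let $t=\|s_k\|>0$. The condition $\rho_k<\eta_2$ says that $(1-\eta_2)\delta_k<f(x_k+s_k)-m_k(x_k+s_k)$. The mean-value theorem and (2) give $f(x_k+s_k)\le f(x_k)+g_k^Ts_k+L_\beta t^{1+\beta}$. Thus, by (4), (5) and AS.5,

$$(1-\eta_2)\delta_k+\frac{\sigma_k}{r}t^r<L_\beta t^{1+\beta}+\frac12bt^2, \tag{11}$$

where $b=0$ if $r\le2$ and $b=\kappa_B$ if $r>2$.

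(i) Suppose that $r\le1+\beta$, so that $\lambda\in(0,1]$, $\mu=0$, $b=0$ and $B_k\succeq0$. Then

$$\frac{\sigma_k}{r}<L_\beta\,t^{1+\beta-r}\qquad\text{and}\qquad\frac{\sigma_k}{r}<\kappa_{gu}\,t^{1-r},$$

the first by (11), and the second by $\delta_k>0$, (4) and (9). Raise these to the powers $\lambda$ and $1-\lambda$ and multiply. The resulting exponent of $t$ is $\lambda\beta+1-r=0$, so $\sigma_k/r\le\kappa_0$.

(ii) Suppose that $r>1+\beta$. Apply (8) with the same $t=\|s_k\|$. Together with (9), it shows that the left-hand side of (11) is at least $(1-\eta_2)(\epsilon_*t-\frac12\kappa_Bt^2)$. Hence

$$(1-\eta_2)\epsilon_*<\phi(t),\qquad\text{where }\phi(u)\stackrel{\rm def}{=}L_\beta u^\beta+\kappa_Bu. \tag{12}$$

In particular $\kappa_A>0$. Let $\tau=\epsilon_*^{1/\beta}/\max[\kappa_A,\kappa_A^{1/\beta}]$. Both $\tau$ and $\tau^\beta$ are at most $\epsilon_*/\kappa_A$, so $\phi(\tau)\le(1-\eta_2)\epsilon_*$. As $\phi$ is increasing, (12) gives $t>\tau$. Now divide (11) by $t^r$. Its right-hand side becomes a nonincreasing function of $t$, and therefore

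$$\frac{\sigma_k}{r}<L_\beta t^{1+\beta-r}+\frac12bt^{2-r}\le\tau^{1-r}\phi(\tau)\le\tau^{1-r}\epsilon_*=\kappa_0\epsilon_*^{-\mu}.\qquad\blacksquare$$

A second use of (8) now yields the complexity bound.

**THEOREM 3.2** *Let AS.1–AS.5 hold and $\epsilon_*<1$. Then Algorithm 2.1 terminates, and every iterate $x_k$ with $f(x_k)\ge f_*$ (in particular, every iterate before $x_\epsilon$) satisfies*

$$|\mathcal S_k|\le\left\lfloor\kappa^s\,\frac{f(x_0)-f_*}{\epsilon_*^{1+1/\nu}}\right\rfloor\qquad\text{and}\qquad k\le\left\lfloor\kappa^a\,\frac{f(x_0)-f_*}{\epsilon_*^{1+1/\nu}}+\kappa^b|\log\epsilon_*|+\kappa^c\right\rfloor. \tag{13}$$

*The constants are*

$$\kappa^s=\frac{4\kappa_\delta}{\eta_1},\qquad\kappa^a=\kappa^s\left(1+\frac{|\log\gamma_1|}{\log\gamma_2}\right),\qquad\kappa^b=\frac{\mu}{\log\gamma_2},\qquad\kappa^c=\frac{\log(\kappa_\sigma/\sigma_0)}{\log\gamma_2}, \tag{14}$$

*where $\kappa_\sigma=\max[\sigma_0,\gamma_3r\kappa_0]$ and $\kappa_\delta=\max[2\kappa_B,(2\kappa_\sigma/r)^{1/(r-1)}]$. In particular,*

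1. *if $r\le1+\beta$, the exponent $1+1/\nu$ equals $r/(r-1)$ and $\kappa^b=0$;*
2. *if $r>1+\beta$, it equals $1+1/\beta$ and $\kappa^b=(r-1-\beta)/(\beta\log\gamma_2)$.*

*Proof* By (7), the parameter $\sigma_j$ grows only when $\rho_j<\eta_2$, and then by a factor of at most $\gamma_3$. Lemma 3.1 and induction therefore give

$$\sigma_j\le\kappa_\sigma\epsilon_*^{-\mu} \tag{15}$$

for every $\sigma_j$ generated. Take $t=\epsilon_*^{1/\nu}/\kappa_\delta$. Then $\frac12\kappa_Bt\le\frac14\epsilon_*$ because $\nu\le1$, and $\sigma_jt^{r-1}/r\le\frac12\epsilon_*$ by (15), because $(r-1)/\nu=1+\mu$. So (8) and (9) give $\delta_j\ge\frac14\epsilon_*t$ at every iteration, and

$$f(x_0)-f_*\ge f(x_0)-f(x_k)\ge\eta_1\sum_{j\in\mathcal S_k}\delta_j\ge|\mathcal S_k|\,\frac{\epsilon_*^{1+1/\nu}}{\kappa^s}.$$

This is the first bound in (13). Next, (7) and (15) imply that

$$\sigma_0\,\gamma_1^{|\mathcal S_k|}\gamma_2^{\,k-|\mathcal S_k|}\le\sigma_k\le\kappa_\sigma\epsilon_*^{-\mu}.$$

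Taking logarithms and inserting the first bound gives the second. An infinite run would have $f(x_k)\ge f_*$ for all $k$, which the second bound excludes. ∎

The proof is complete. The rest of this section checks that Theorem 3.2 contains [2, Theorem 3.10], whose bounds (51)–(54) have the form (13) with the same exponents.

*The constants.* The list of constants printed in [2, (55)–(62)] has some misprints, so we use the values that the proofs there deliver. Specifically:

- the exponent of $\kappa_{gu}$ in $\kappa_1^\sigma$ is $(1+\beta-r)/\beta=1-\lambda$, as in [2, (41)];
- $\sigma_0$ is kept in $\kappa_1^\sigma$, and $\kappa_2^\sigma,\kappa_3^\sigma$ are as in [2, (40)];
- $\kappa_m$ means $\kappa_1^m$ or $\kappa_2^m$, the latter formed with $\max[\kappa_2^\sigma,\kappa_3^\sigma]$ as in the proof of [2, Lemma 3.8].

These constants are at least as large as those obtained from (14) on replacing $\kappa_\sigma$ by $\max[\sigma_0,\gamma_3K]$, where

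$$K=\begin{cases}2r\left(\dfrac{L_\beta}{1+\beta}\right)^{\lambda}\kappa_{gu}^{1-\lambda}&\text{if }r\le1+\beta,\\[8pt] 8r\max[\kappa_3,\kappa_3^{1/\beta}]&\text{if }r>1+\beta,\end{cases}\qquad\kappa_3=\left(\frac{4L_\beta/(1+\beta)+2\kappa_B}{1-\eta_2}\right)^{r-1}.$$

In the first case $r\kappa_0\le K$, since $(1+\beta)^\lambda\le2$. In the second $r\kappa_0\le K/8$, since $\kappa_A^{r-1}\le\kappa_3$. The constants (14) are nondecreasing in $\kappa_\sigma$, so none exceeds its counterpart in [2].

*The last iteration.* The bounds (13) count the whole run unless $f(x_\epsilon)<f_{\rm target}$. In that case they count all iterations before the one that produces $x_\epsilon$. The same convention is implicit in [2], whose inequality (63) requires $f(x_{k+1})\ge f_*$. It cannot be avoided: when $f(x_0)-f_{\rm target}$ is positive but tiny, the bound on successful iterations is zero although one step may be needed.

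## 4. An example of sharpness

The bound for $r>1+\beta$ is shown to be essentially sharp in [2, Section 4], and Note 1 there leaves the case $r\le1+\beta$ open. Lemma 3.1 gives a short example for that case. It relies on the freedom in (7) to leave $\sigma_k$ unchanged when $\rho_k\ge\eta_2$, and says nothing about variants that force a decrease.

**COROLLARY 4.1** *Let $\beta\in(0,1]$, $1<r\le1+\beta$, $a\in(0,1]$ and $q=(r+a)/(r-1)$. There are a univariate function $f$ and admissible choices in Algorithm 2.1, independent of $\epsilon$ and satisfying AS.1–AS.5, for which at least*

$$2^{-q}\left(\epsilon^{-q/(1+a)}-1\right)$$

*iterations are performed for every $\epsilon\in(0,1)$.*

*Proof* Let $f(x)=x^{-a}/a$ for $x\ge1$, continued by its tangent line for $x<1$. Then $f>0$, and $g$ is 2-Lipschitz with values in $[-1,0)$. Hence

$$|g(x)-g(y)|\le\min[1,2|x-y|]\le2|x-y|^\beta.$$

Take $x_0=1$, $f_{\rm target}=-\infty$, $B_k=0$ and $\sigma_0=5$. The assumptions hold with $L_\beta=2$, $\kappa_{gu}=1$ and $f_{\rm low}=\kappa_{gl}=\kappa_B=0$.

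Since $r\kappa_0\le4$, Lemma 3.1 shows that $\rho_k\ge\eta_2$ whenever $\sigma_k=5$. We may thus keep $\sigma_k=5$ throughout, and every step is accepted. Let $s_k$ minimize the model, so that

$$0<s_k=(|g_k|/5)^{1/(r-1)}\le x_k^{1-q}.$$

By convexity, $(1+u)^q\le1+2^qu$ for $u\in[0,1]$. Therefore

$$x_{k+1}^q\le x_k^q(1+x_k^{-q})^q\le x_k^q+2^q,$$

and $x_k^q\le1+2^qk$. Termination requires $x_k\ge\epsilon^{-1/(1+a)}$, which gives the result. ∎

As $a\to0$, the exponent $q/(1+a)$ tends to $r/(r-1)$, the exponent in the first case of Theorem 3.2.

## 5. Discussion

The proof in [2] estimates the step length from above and the model decrease from below, both in terms of $\sigma_k$, $g_k$ and $B_k$. Each estimate has two branches, and they must then be compared to find a threshold for $\sigma_k$. Using (8) at $t=\|s_k\|$ removes this work, because neither $\sigma_k$ nor $r$ appears in (12). For $r>1+\beta$ no upper bound on the step is needed, and for $r\le1+\beta$ the step length is eliminated by a geometric mean. The rest of the argument is common to both cases.

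The proof also shows that two hypotheses can be weakened. First, $\kappa_{gu}$ enters only when $r<1+\beta$, since its exponent in (10) vanishes at $r=1+\beta$. The upper bound in AS.4 can thus be dropped for all $r\ge1+\beta$, where [2] notes this for $r\ge2$.

Second, the step need only achieve a fixed fraction $c\in(0,1]$ of the decrease at the Cauchy point. Then (8) holds with $\delta_k/c$ in place of $\delta_k$, and the proofs of Section 3 go through with $1-\eta_2$ replaced by $c(1-\eta_2)$ in (10) and (12), and $\eta_1$ by $c\eta_1$ in (14).
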